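\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\MAIS}{\mathrm{MAIS}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Index Coding Capacity of Overlapping Interlinked Cycle Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaddi and Rajan introduced overlapping interlinked cycle (OIC) structures and gave their index coding capacity as $1/(|V_{NI}|+s)$, where $V_{NI}$ is the set of non-inner vertices and $s$ is the number of semi-inner vertex sets. Their proof compares the decoding trees of different receivers. We obtain the same code, decoder and capacity from one walk-counting identity. Like the original proof, ours needs paths to the vertices that a semi-inner set shares with its parents. The printed definition omits these paths, and the formula is false without them. We treat both the printed cycle condition and a weaker one that admits the original motivating example. The weaker one is accompanied by the requirement that every $I$-path is among those the definition prescribes, and we show that this requirement cannot be dropped.
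\end{abstract}

\section{Introduction and Background}
Index coding, introduced by Birk and Kol \cite{BiK}, asks how few broadcast symbols suffice when the receivers already hold some of the messages. A single unicast problem is specified by a directed graph $G$ without loops, its side-information graph. The receiver at vertex $v$ wants a message $x_v\in\{0,1\}^t$ and knows $x_z$ for every $z$ in the out-neighbourhood $N^+(v)$. An index code is a function of all the messages from which each receiver, using what it knows, can recover the message it wants.

Write $\beta_t(G)$ for the least number of bits in such a code, linear or not. The broadcast rate and the capacity are
\begin{align*}
\beta(G)=\inf_t \frac{\beta_t(G)}{t},\qquad C(G)=\frac{1}{\beta(G)}.
\end{align*}

Let $\MAIS(G)$ be the largest size of a vertex set that induces an acyclic subgraph. Bar-Yossef, Birk, Jayram and Kol \cite{YBJK} showed that
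\begin{align}
\label{mais}
\beta(G)\geq \MAIS(G).
\end{align}
Indeed, once the messages outside an acyclic set $S$ are fixed, those in $S$ can be decoded from the codeword one at a time, in reverse topological order. The codeword therefore has at least $t|S|$ bits.

Throughout, paths, walks and cycles of $G$ are directed. Addition of messages is bitwise XOR, so integer coefficients of messages act modulo two.

\subsection{Interlinked Cycles and Earlier Proofs}
Thapa, Ong and Johnson \cite{GIC,ICC} defined interlinked cycle (IC) structures. These have a set of inner vertices, each joined to every other by a unique path through non-inner vertices. Their code sends one sum for the inner set and one sum for each non-inner vertex. To prove that it can be decoded, they attach a rooted tree to each inner vertex. They show that two trees agree at every non-inner vertex they share, and then follow the cancellations down a tree.

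Bharadwaj and Rajan \cite{BhR} gave parity conditions that characterise when this decoder works. They verified the conditions, by a case analysis on the trees, for IC structures with no cycle among the non-inner vertices. Agarwal and Mazumdar \cite{AgM} extended the construction to partial cliques, again using a comparison of trees.

In \cite{OIC}, Vaddi and Rajan replaced the inner set by several overlapping sets arranged in a polytree, and gave the capacity of the resulting OIC structures. Their proof adapts the argument of \cite{GIC,ICC}, and its main step is the tree comparison \cite[Lemma~1]{OIC}. All numbered references to \cite{OIC} are to its arXiv version.

\subsection{Motivation for Counting Walks}
The code symbol of a non-inner vertex lets a receiver exchange the message at that vertex for the messages at its out-neighbours. The next example shows how this leads to decoding.

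\subsection*{Motivating Example}
Let $G_0$ be the first motivating example of \cite{OIC}. Its out-neighbourhoods, as listed in \cite[Table~VI]{OIC}, are
\begin{align*}
N^+(1)&=\{3,4\}, & N^+(2)&=\{1\},\\
N^+(3)&=\{2,4\}, & N^+(4)&=\{2,5,6\},\\
N^+(5)&=\{3,6\}, & N^+(6)&=\{3,5\}.
\end{align*}
The transmitter sends $x_1+x_3+x_4$, $x_3+x_5+x_6$ and $x_2+x_1$. Receiver $4$ starts from the sum $x_2+x_5+x_6$ of its side-information. The third symbol turns this into $x_1+x_5+x_6$, which is the sum over the ends of the paths $4\to2\to1$, $4\to5$ and $4\to6$. Adding the first two symbols leaves $x_4$.

In general, such exchanges produce each inner message once for every walk that reaches it. So it is enough to count the walks that leave one receiver. The technique itself is standard. Sums over walks underlie the transfer matrices of Koetter and M\'edard \cite{KoM}, and Gadouleau, Richard and Fanchon \cite{GRF} eliminate acyclic vertex sets by substitution.

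\subsection{Contributions}
\begin{itemize}
\item We prove the decoding and capacity theorems of \cite{OIC} under Conditions \ref{c1}--\ref{c4} below. The identity \eqref{key} replaces the rooted trees, the lemma comparing them and the analysis of cancellations by depth. The code, the decoder and the short converse are those of \cite{OIC}.
\item We make the hypotheses precise. Condition \ref{c2} includes paths that \cite{OIC} uses but leaves out of its definition. The cycle condition may be taken as printed, in which case one short lemma is needed. It may also be weakened so as to admit $G_0$, provided that every $I$-path is prescribed. Examples \ref{ex1} and \ref{ex2} show that the capacity formula can fail without either proviso.
\end{itemize}

\section{Overlapping Interlinked Cycle Structures}
Fix $s$ subsets of $V(G)$, called \emph{semi-inner vertex sets}. Their union $V_I$ is the set of \emph{inner} vertices, and $V_{NI}=V(G)\setminus V_I$ is the set of \emph{non-inner} vertices. An \emph{$I$-path} is a path between two distinct inner vertices whose intermediate vertices, if any, are non-inner. We call $G$ an \emph{OIC structure} if the following four conditions hold.

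\begin{condition}
\label{c1}
The semi-inner vertex sets are the nodes of a polytree, that is, of a tree with directed edges. A parent and its child have exactly one common vertex, and non-adjacent sets are disjoint. Each set has more vertices than it has neighbours in the polytree.
\end{condition}

Thus no vertex lies in three of the sets, and every set has a \emph{private} vertex, which lies in no other. The \emph{home set} $B(v)$ of an inner vertex $v$ is the set containing $v$ if $v$ is private. Otherwise it is the parent among the two sets containing $v$.

A \emph{family for $v$} is a collection $\F_v$ of semi-inner vertex sets formed as follows. Take $B(v)$, and select zero or more children of $B(v)$ that do not contain $v$. For each selected child, add the nodes of one directed path of the polytree that starts at that child, possibly the child alone. Let $W_v$ be the set of vertices that lie in exactly one member of $\F_v$. Note that $v\in W_v$.

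\begin{condition}
\label{c2}
Each inner vertex $v$ has a family $\F_v$ such that there is exactly one $I$-path from $v$ to each vertex of $W_v\setminus\{v\}$. We fix these families and call these $I$-paths \emph{prescribed}.
\end{condition}

\begin{condition}
\label{c3}
The set $V_{NI}$ induces an acyclic subgraph, and at least one of the following holds.
\begin{itemize}
\item[(a)] No cycle meets a semi-inner vertex set in exactly one vertex.
\item[(b)] For each inner vertex $v$, no cycle meets $B(v)$ in $v$ alone. Moreover, every $I$-path is prescribed.
\end{itemize}
\end{condition}

\begin{condition}
\label{c4}
Each non-inner vertex lies on a prescribed path. The inner vertices that it reaches through non-inner vertices all belong to one semi-inner vertex set.
\end{condition}

Conditions \ref{c1}, \ref{c3}(a) and \ref{c4} are those of \cite{OIC} in different notation. Allowing alternative (b) only enlarges the class. We allow it because $G_0$, with the sets $\{1,3,4\}$ and $\{3,5,6\}$ chosen in \cite{OIC}, violates (a): the cycle $1\to3\to2\to1$ meets the second set only in $3$.

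Condition \ref{c2} differs from its printed counterpart in one respect. The printed wording does not ask for paths from $v$ to the vertices that $B(v)$ shares with its parents. These paths are assumed in the construction of the decoder in \cite[Section~II-B]{OIC}, and they are necessary.

\begin{example}
\label{ex1}
Let $G$ be the path $1\to2\to3$, with parent set $\{1,2\}$ and child set $\{1,3\}$. All four conditions hold, including \ref{c3}(a), except that the path from $3$ to the shared vertex $1$ is missing. As $G$ is acyclic, $\beta(G)=3$, whereas $|V_{NI}|+s=2$.
\end{example}

The second sentence of Condition \ref{c3}(b) is also necessary.

\begin{example}
\label{ex2}
Take parent set $\{1,2,3\}$, child set $\{3,4,5\}$ and $V_{NI}=\{6\}$, with
\begin{align*}
N^+(1)&=\{2,6\}, & N^+(2)&=\{1,3\}, & N^+(3)&=\{1,2\},\\
N^+(4)&=\{6\}, & N^+(5)&=\{3,4\}, & N^+(6)&=\{3,5\}.
\end{align*}
Conditions \ref{c1}, \ref{c2} and \ref{c4} hold with $\F_v=\{B(v)\}$. The out-neighbours of $2$, $3$ and $5$, and the in-neighbours of $1$ and $4$, lie in the respective home sets. Hence no cycle meets $B(v)$ in $v$ alone. However, the $I$-path $1\to6\to5$ is not prescribed. The set $\{1,3,4,5\}$ is acyclic, so $\beta(G)\geq4$, whereas $|V_{NI}|+s=3$.
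\end{example}

Under the printed cycle condition, such stray paths cannot occur.

\begin{lemma}
\label{lem}
Under Conditions \ref{c1} and \ref{c2}, alternative (a) of Condition \ref{c3} implies alternative (b).
\end{lemma}

The proof is in the Appendix. From now on we may assume (b).

\subsection{Index Code Construction}
The code of \cite{OIC} has one symbol for each semi-inner vertex set $B$ and one for each non-inner vertex $u$:
\begin{align}
\label{code}
y_B=\sum_{z\in B}x_z,\qquad y_u=x_u+\sum_{z\in N^+(u)}x_z.
\end{align}
Its length is $|V_{NI}|+s$. A vertex that lies in two members of $\F_v$ cancels when their symbols are added, so
\begin{align}
\label{family}
\sum_{B\in\F_v}y_B=\sum_{z\in W_v}x_z.
\end{align}

\subsection{Decoding Procedure and Capacity}
For an inner vertex $v$, let $U_v$ be the set of non-inner vertices on the $I$-paths that start at $v$.

\begin{theorem}
\label{decoding}
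Let $G$ satisfy Conditions \ref{c1}--\ref{c4}. Then \eqref{code} is an index code for $G$. A non-inner receiver $u$ recovers $x_u$ from $y_u$, and an inner receiver $v$ recovers $x_v$ as
\begin{align}
\label{decoder}
x_v=\sum_{B\in\F_v}y_B+\sum_{u\in U_v}y_u+\sum_{z\in N^+(v)}x_z.
\end{align}
\end{theorem}

\begin{proof}
A non-inner receiver $u$ knows every term of $y_u$ except $x_u$.

Fix an inner vertex $v$. For $z\in V(G)$, let $n(z)$ be the number of walks of positive length from $v$ to $z$ whose intermediate vertices are all non-inner. This is finite because $V_{NI}$ is acyclic. Sorting the walks by their last edge gives
\begin{align*}
n(z)=\mathbf{1}[z\in N^+(v)]+\sum_{u\in V_{NI}:\,z\in N^+(u)}n(u).
\end{align*}
Multiply by $x_z$ and sum over all $z$. By \eqref{code}, the last term becomes $\sum_{u\in V_{NI}}n(u)(x_u+y_u)$. The terms $n(u)x_u$ then occur on both sides, and cancelling them leaves
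\begin{align}
\label{key}
\sum_{z\in V_I}n(z)x_z=\sum_{z\in N^+(v)}x_z+\sum_{u\in V_{NI}}n(u)y_u.
\end{align}

It remains to read off the coefficients. A counted walk repeats no intermediate vertex. If it ends in $V_I$, it is therefore an $I$-path or a cycle whose only inner vertex is $v$. By Conditions \ref{c2} and \ref{c3}(b), $n$ is $1$ on $W_v\setminus\{v\}$ and $0$ on the rest of $V_I$. By \eqref{family}, the left side of \eqref{key} is $x_v+\sum_{B\in\F_v}y_B$.

By Condition \ref{c4}, a non-inner vertex $u$ has a path through non-inner vertices to some inner vertex $z$. Appending it to the walks that end at $u$ shows that $n(u)\leq n(z)\leq1$, with $n(u)=1$ exactly when $u\in U_v$. Thus \eqref{key} is \eqref{decoder}.
\end{proof}

Equation \eqref{decoder} is the decoder of \cite[Theorem~1]{OIC}. Its first sum is the symbol called $w_k^{(i,j)}$ there, and $U_v$ is the set of non-root, non-leaf vertices of the tree $T_k^{(i,j)}$. The capacity now follows as in \cite[Theorem~2]{OIC}.

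\begin{theorem}
\label{capacity}
Let $G$ satisfy Conditions \ref{c1}--\ref{c4} with $s$ semi-inner vertex sets. Then $\beta(G)=\MAIS(G)=|V_{NI}|+s$, and so
\begin{align*}
C(G)=\frac{1}{|V_{NI}|+s}.
\end{align*}
\end{theorem}

\begin{proof}
Let $S$ consist of $V_{NI}$ and one private vertex from each semi-inner vertex set. A cycle within $S$ would either lie in $V_{NI}$, or pass through a chosen vertex $v$ and meet $B(v)$ in $v$ alone. Condition \ref{c3} excludes both. By \eqref{mais} and Theorem \ref{decoding},
\begin{align*}
|V_{NI}|+s=|S|\leq\MAIS(G)\leq\beta(G)\leq|V_{NI}|+s.
\end{align*}
Hence equality holds throughout.
\end{proof}

For $s=1$, every $I$-path is prescribed and the two alternatives of Condition \ref{c3} coincide. The two proofs above then recover, without Lemma \ref{lem}, the result of \cite{ICC} for IC structures with no cycle among the non-inner vertices.

\begin{remark}
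The proofs do not use the second sentence of Condition \ref{c4}. Nor do they use the shape of $\F_v$: any collection of semi-inner vertex sets with $v\in W_v$ will do.
\end{remark}

\begin{remark}
Unused side-information can also be allowed. Suppose that deleting some edges of $G$ leaves an OIC structure, and that no cycle of $G$ lies in $V_{NI}$ or meets some $B(v)$ in $v$ alone. Then Theorem \ref{capacity} holds for $G$, because the code for the subgraph serves $G$ and the set $S$ is still acyclic.

This covers every graph that satisfies Conditions \ref{c1}, \ref{c2} and \ref{c4}, these two cycle restrictions, and the conclusion of \cite[Lemma~1]{OIC}. That conclusion says that an $I$-path is prescribed whenever its first edge begins a prescribed path. So it suffices to delete the other edges leaving inner vertices, which does not change the code \eqref{code}.
\end{remark}

We end by applying the theorems to the motivating example.

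\begin{example}
In $G_0$, take the parent set $P=\{1,3,4\}$, the child set $Q=\{3,5,6\}$ and $V_{NI}=\{2\}$. With the families in Table \ref{tab}, Conditions \ref{c1}, \ref{c2}, \ref{c3}(b) and \ref{c4} hold. Receiver $2$ decodes from $y_2=x_2+x_1$. For each inner receiver, the table gives the sum of the code symbols in \eqref{decoder}, and the bracketed part is side-information. Theorem \ref{capacity} gives $C(G_0)=1/3$.

\begin{table}[ht]
\centering
\setlength\extrarowheight{3pt}
\begin{tabular}{|c|c|c|c|}
\hline
$v$ & $\F_v$ & $U_v$ & Sum of code symbols\\
\hline
$1$ & $\{P\}$ & $\emptyset$ & $x_1+(x_3+x_4)$\\
\hline
$3$ & $\{P\}$ & $\{2\}$ & $x_3+(x_2+x_4)$\\
\hline
$4$ & $\{P,Q\}$ & $\{2\}$ & $x_4+(x_2+x_5+x_6)$\\
\hline
$5$ & $\{Q\}$ & $\emptyset$ & $x_5+(x_3+x_6)$\\
\hline
$6$ & $\{Q\}$ & $\emptyset$ & $x_6+(x_3+x_5)$\\
\hline
\end{tabular}
\vspace{5pt}
\caption{Inner receivers of $G_0$.}
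\label{tab}
\end{table}
\end{example}

\appendix[Proof of Lemma \ref{lem}]
The first sentence of (b) is a special case of (a). For the second, suppose there is an $I$-path from $v$ to $z$. By Condition \ref{c2}, it is enough to show that $z\in W_v$.

Forget the directions in the polytree, and name each edge by the common vertex of its ends. For each private vertex, attach to its set a pendant edge with that name. In the resulting tree, the edges are the inner vertices and the edges at a node $B$ are the elements of $B$. As there are at least two inner vertices, each set has at least two elements and so is not a leaf.

Let $Z$ be the edge set of a leaf-to-leaf path that contains $v$ and $z$. Each semi-inner vertex set contains zero or two elements of $Z$. Hence, for $a\in Z$,
\begin{align*}
|W_a\cap Z|\equiv\sum_{B\in\F_a}|B\cap Z|\equiv0\pmod 2.
\end{align*}
Since $a\in W_a$, we can choose $f(a)\in W_a\cap Z$ with $f(a)\neq a$. By Condition \ref{c2}, there is an $I$-path from $a$ to $f(a)$.

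We claim that every map $g:Z\to Z$ with an $I$-path from each $a$ to $g(a)$ is a bijection. Let $Z'$ be a periodic orbit of $g$. The corresponding $I$-paths form a closed walk in $G$ whose set of inner vertices is $Z'$. If $Z'\neq Z$, then of some two consecutive edges of $Z$ exactly one, say $a$, is in $Z'$. The set $B$ at which these edges meet satisfies $B\cap Z'=\{a\}$. The closed walk then contains a cycle through $a$ that meets $B$ only in $a$, contrary to (a). So $Z'=Z$, and the claim follows.

The claim applies to $f$, and also to the map obtained from $f$ by setting its value at $v$ to $z$. Two bijections of $Z$ cannot differ at exactly one point. Therefore $z=f(v)\in W_v$. \hfill$\square$

\end{document}
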